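# Teaching with an Ambiguous Grammar

Claude

*Autonomous unpublished manuscript*

> "Whatever you teach, be brief."
>
> Horace, *Ars Poetica*

## Abstract

A sentential form of an unambiguous context-free grammar can be taught with two examples. We ask how many examples a form of length $n$ needs when a word may have up to $k\ge2$ parse trees. To teach every cautious learner from positive examples takes $\Theta(n^k)$ examples in the worst case. With negative examples the answer is $\Theta(n)$ for every $k$, even for arbitrary consistent learners. One natural cautious learner needs only $O(\log n)$ positive examples.

## 1. Introduction

The number of examples that a helpful teacher needs has been studied since [SM91] and [GK95]. Later models give the learner a preference [GRSZ17] or a likelihood function [ST24]. Among formal languages, pattern languages have received much attention; see [Gao19].

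An early teaching manual is due to Shinohara and Miyano [SM89, Section 6]. Fix a context-free grammar, and let a sentential form $\alpha$ stand for the set $L(\alpha)$ of words that it derives. They observed that, for an unambiguous grammar, $L(\alpha)$ is the least common generalization of two of its words. Tadepalli and Natarajan [TN96] use the same concepts in speedup learning, and also assume unambiguity.

We ask what becomes of this manual when a word may have several parse trees. A positive example then says only that one of its parses fits the target, as in multiple-instance learning [DLL97], and least generalizations need not exist. We know of no earlier work on this question. The obvious bound, one example for each competing concept, is exponential in the length $n$ of $\alpha$.

Suppose that every word has at most $k$ parse trees. We prove the following, with constants that depend on the grammar.

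1. To teach all learners that choose a minimal generalization, $O(n^k)$ positive examples suffice. For every $k\ge2$, some grammar requires $\Omega(n^k)$.
2. If negative examples are allowed, $O(n)$ examples teach all consistent learners. This is our main result. The bound is optimal already for unambiguous grammars.
3. A learner that chooses a consistent language of least weight can be taught with $O(\log n)$ positive examples.

Without a bound on the ambiguity, all three quantities can be exponential.

Sections 2 and 3 define the concepts and the learners. Section 4 proves the first result. Section 5 develops the tools for the other two, which are proved in Sections 6 and 7.

## 2. Preliminary

Let $G$ be a context-free grammar with terminal alphabet $\Sigma$, start symbol $S$ and no useless nonterminals. The empty word $\lambda$ may be a right-hand side. A *tree* is a complete parse tree with root $S$. We name nodes by their addresses, so that different trees can be compared.

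**Definition 1.** $G$ is *$k$-ambiguous* if every word is the yield of at most $k$ trees. It is *finitely ambiguous* if this holds for some $k$. A *concept* is a language $L(\alpha)=\{u\in\Sigma^*\mid\alpha\Rightarrow^*u\}$ with $S\Rightarrow^*\alpha$.

For a nonempty language $L$, let $\|L\|$ be two plus the length of its shortest word. Then $\|L(\alpha)\|=O(|\alpha|+1)$. The grammar is fixed in all $O$-notation.

The next notion is adapted from [TN96].

**Definition 2.** A *cap* of a tree $t$ is a possibly empty set $I$ of nonterminal nodes of $t$ that is closed under ancestors. Applying just the productions at the nodes of $I$ gives a sentential form. The nodes carrying its symbols are the *leaves* of $I$, and its language is $L(I)$. We write $[I]$ for the set of trees that use the same production as $t$ at every node of $I$.

Thus $L(I)$ is the set of yields of $[I]$, and $[I\cup J]=[I]\cap[J]$ for caps of the same tree. For a tree $x$, let $t\wedge x$ be the largest cap $I$ of $t$ with $x\in[I]$. Put $t\wedge x\wedge y=(t\wedge x)\cap(t\wedge y)$.

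**Lemma 1.** *The concepts containing a word $v$ are exactly the languages $L(I)$, where $I$ is a cap of a tree of $v$. If $G$ is finitely ambiguous, every tree of $v$ has $O(|v|+1)$ nodes.*

**Proof.** A derivation $S\Rightarrow^*\alpha\Rightarrow^*v$ gives a tree and a cap, and conversely. Finite ambiguity excludes derivations $A\Rightarrow^+A$. Hence subtrees with empty yield have bounded size, and chains of nodes with the same yield have bounded length. □

## 3. Learner

We count examples, and place no bound on their lengths or on the learner's time.

**Definition 3.** A *sample* for $L$ is a finite set of words labeled by membership in $L$, at least one of them positive. A *learner* maps each sample for a concept to a concept consistent with that sample. It is *cautious* if its output is always minimal under inclusion among the consistent concepts. A sample on which it outputs $L$ is a *manual* for $L$.

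**Definition 4.** The *teaching dimension* $\mathrm{TD}(L)$ is the least size of a sample for $L$ with which no other concept is consistent. We write $\mathrm{CS}(L)$ for the least size of a *characteristic set* [Ang82], that is, a nonempty $T\subseteq L$ such that every concept containing $T$ contains $L$.

For a finitely ambiguous grammar, TD measures manuals that work for all learners, and CS measures positive manuals that work for all cautious learners. The observation of [SM89] is that $\mathrm{CS}(L)\le2$ when $G$ is unambiguous.

**Definition 5.** Fix $0<z<1/|\Sigma|$. The *weight* of a word $u$ is $w(u)=z^{|u|}$, and $w(L)=\sum_{u\in L}w(u)$. The learner $Q_z$ outputs a consistent concept of least weight.

This learner is cautious. It is an instance of the size principle [TG01].

## 4. Positive Examples

**Theorem 1.**

*(a) If $G$ is $k$-ambiguous, then $\mathrm{CS}(L)=O(\|L\|^k)$ for every concept $L$.*

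*(b) For every $k\ge2$ there is a $k$-ambiguous grammar with sentential forms $\alpha_n$ of length $\Theta(n)$ such that $\mathrm{CS}(L(\alpha_n))\ge n^k$.*

**Proof.** (a) Put a shortest word $v\in L$ into $T$. Consider each tree $t$ of $v$ and each set $R$ of at most $k$ nonterminal nodes of $t$. If some $u\in L$ satisfies $R\not\subseteq t\wedge x$ for all its trees $x$, put one such word $u_{t,R}$ into $T$. By Lemma 1, $|T|=O(\|L\|^k)$.

A concept containing $v$ is $L(I)$ for a cap $I$ of some such $t$. Suppose that $u\in L\setminus L(I)$. For each tree $x$ of $u$ choose a node of $I\setminus(t\wedge x)$, and let $R$ consist of the chosen nodes. Then $u_{t,R}$ is defined. It has no tree in $[I]$, since $R\subseteq I$. Hence $T\not\subseteq L(I)$.

(b) The terminals are $0,1,a,c$ and separators $\#_1,\dots,\#_k$. A *block* is a word without separators. Let
$$K=\{xca^{|x|}\mid x\in\{0,1\}^*\},$$
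and let $E_j$ consist of the words of $0^*10^*$ whose 1 stands at a position congruent to $j$ modulo $k$.

Call a sequence of blocks $B_1,\dots,B_{k-1}$ *marked* if $B_j\in E_jca^*$ for all $j<k$. Call $B_1,\dots,B_k$ *critical* if its first $k-1$ blocks are marked and $B_k\in K$. Let $\Lambda$ consist of the words $B_1\#_1\cdots B_i\#_i$, $0\le i\le k$, subject to two conditions:

- if $i=k-1$, the sequence is marked;
- if $i=k$, the sequence is not critical.

Only the test $B_k\in K$ needs a stack, so $\Lambda$ is deterministic context-free. Take unambiguous grammars for $\Lambda$ and $E_k$, with fresh nonterminals and start symbols $Y$ and $P$. Add the productions
$$
\begin{aligned}
&S\to YWZ,\qquad W\to XWa\mid c,\qquad X\to0\mid1,\qquad A\to aA\mid\lambda,\\
&Z\to Z_1\mid\cdots\mid Z_{k+1},\qquad Z_{k+1}\to\lambda,\\
&Z_{k-1}\to\#_{k-1}PcAZ_k,\qquad Z_j\to\#_jWZ_{j+1}\quad(1\le j\le k,\ j\ne k-1).
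\end{aligned}
$$

*Claim 1.* This grammar is $k$-ambiguous.

*Proof.* The symbols $Y,W,Z$ are unambiguous. So a tree of a word is determined by which maximal block is derived from the $W$ of $S\to YWZ$. Call that block the *window*.

List the indices of the word's separators, with $0$ in front and $k+1$ at the end. Consecutive indices increase by one, except possibly across the window. If there is such an exception, it determines the window. Otherwise the word is $B_1\#_1\cdots\#_kB_{k+1}$. Then $B_k$ can be the window only if $B_1,\dots,B_k$ is critical, and $B_{k+1}$ only if it is not. This leaves at most $k$ choices.

Now let $m=kn$ and
$$\alpha_n=X^mca^m\#_1\cdots X^mca^m\#_{k-1}\;Pca^m\#_k\;0^mca^m.$$
This is a sentential form, because $\lambda\in\Lambda$ for $k\ge2$. There are $n^k$ tuples $\mathbf i=(i_1,\dots,i_k)$ with $1\le i_j\le m$ and $i_j\equiv j\pmod k$. For each of them let $\beta_{\mathbf i}=Y\xi ca^mZ$, where $\xi\in\{0,X\}^m$ has 0 exactly at the positions $i_1,\dots,i_k$.

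*Claim 2.* $L(\alpha_n)\setminus L(\beta_{\mathbf i})$ consists of one word, and this word determines $\mathbf i$.

*Proof.* Let $u=B_1\#_1\cdots\#_kB_{k+1}\in L(\alpha_n)$. If $B_1,\dots,B_k$ is not critical, the window $B_{k+1}$ shows that $u\in L(\beta_{\mathbf i})$.

Otherwise each $B_j$ with $j\le k$ is $x_jca^m$, where $|x_j|=m$ and $x_j$ has a single 1, at a position $h_j\equiv j\pmod k$. Each such tuple $(h_1,\dots,h_k)$ comes from exactly one $u$. If $h_j\ne i_j$ for some $j$, then $\xi\Rightarrow^*x_j$, and the window $B_j$ shows that $u\in L(\beta_{\mathbf i})$. If $h_j=i_j$ for all $j$, no block can serve as the window.

A characteristic set for $L(\alpha_n)$ must contain all $n^k$ of these words. □

**Remark 1.** Allowing a second parse tree therefore raises the worst case from two examples directly to $\Theta(n^2)$.

## 5. Weights of Trees

Let $G$ be finitely ambiguous. We first arrange that every nonterminal has at least two productions. Add a new start symbol with two copies of a production leading to the old one. Then repeatedly eliminate, by substitution, any nonterminal with only one production. Productions that become equal are kept as distinct copies. The concepts do not change, and the number of trees of each word doubles.

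From now on $G$, $S$ and $k$ refer to the new grammar, and we fix $z$ with
$$0<z\le 2^{-13}k^{-8}/|\Sigma|.$$
Constants may depend on $z$.

Give each tree the weight of its yield. To *draw* from a set means to choose an element with probability proportional to its weight, as in the Boltzmann model [DFLS04]. If a set $D$ of trees has the set of yields $L$, then
$$w(L)\le w(D)\le k\,w(L).\tag{1}$$

Let $\gamma$ be a factor of a sentential form. A *forest* of $\gamma$ is a tuple of complete parse trees rooted at its symbols. Every word is the yield of at most $k$ forests of $\gamma$. So their total weight $F(\gamma)$ is finite, and $F$ is multiplicative.

Assign to each production $A\to\gamma$ the number $F(\gamma)/F(A)$. For each $A$ there are at least two such numbers, all positive, with sum one. Hence they all lie in $[\eta,1-\eta]$ for a constant $\eta>0$.

Fix a tree $t$ with $N$ nonterminal nodes. All caps in this section are caps of $t$. Let $\rho_p$ be the number assigned to the production at node $p$, and let $\rho(R)=\prod_{p\in R}\rho_p$. Then
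$$w([I])=F(S)\rho(I).\tag{2}$$
In a tree drawn from $[I]$, the subtrees at the leaves of $I$ are independent.

Let $p$ be a member or a nonterminal leaf of $I$. Write $I^p$ for the set of trees that agree with $t$ on all nodes of $I$ outside the subtree of $p$, and use a different production at $p$. By (2),
$$w(I^p)\ge(1-\rho_p)\,w([I])\ge\eta\,w([I]),\tag{3}$$
and the first inequality is an equality if $p$ is a leaf. The sets $I^p$ with $p\in I$ are pairwise disjoint. Also, for caps $J\subseteq I$,
$$I^p\subseteq[J]\quad\text{whenever }p\in I\setminus J.\tag{4}$$

**Lemma 2.** *Let $0<q\le1$, let $\mathcal A$ be a nonempty set of trees, and let $\mathcal F$ be a nonempty family of caps $I$ with*
$$w([I]\cap\mathcal A)\ge q\,w(\mathcal A),\qquad w([I])\le w(\mathcal A)/q.$$
*Then for some $I_0\in\mathcal F$, at least $q^2|\mathcal F|/2$ members $I$ satisfy $\rho(I\triangle I_0)\ge q^6/4$. Consequently*
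$$|\mathcal F|\le2q^{-2}(N+1)^{\ln(4/q^6)/\eta}.$$

**Proof.** Let $\pi$ be the distribution of a tree drawn from $\mathcal A$. By the Cauchy–Schwarz inequality, the average of $\pi([I]\cap[I_0])$ over all pairs in $\mathcal F^2$ is at least $q^2$. Fix $I_0$ for which the average over $I$ is at least $q^2$. At least a fraction $q^2/2$ of the members $I$ then have $\pi([I]\cap[I_0])\ge q^2/2$. For these, (2) gives
$$\rho(I\setminus I_0)=w([I\cup I_0])/w([I_0])\ge q^3/2.$$
Likewise $\rho(I_0\setminus I)\ge q^3/2$. Since $\rho_p\le e^{-\eta}$, we get $|I\triangle I_0|\le\ln(4/q^6)/\eta$, and the count follows. □

The next lemma uses the fact that the subtrees of a tree are joined by concatenation.

**Lemma 3.** *Every cap $H$ has a set of at most $k$ leaves, called special, with the following property. Call $x'\in[H]$ a twin of $x\in[H]$ if they have the same yield but different subtrees at some nonspecial leaf. Then a tree drawn from $[H]$ has a twin with probability at most $8k^2z|\Sigma|$.*

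**Proof.** Call a string ambiguous if two of its forests have the same yield. Scanning from the left, factor the sentential form of $H$ as
$$\gamma_1Y_1\gamma_2Y_2\cdots\gamma_rY_r\gamma_{r+1},$$
where each $Y_i$ is a symbol, each $\gamma_i$ is unambiguous and each $\gamma_iY_i$ is ambiguous. Then $2^r\le k$. The leaves $Y_1,\dots,Y_r$ are the special ones.

There are at most $2r$ boundaries next to a special leaf. If two trees with the same yield place all these boundaries at the same positions of the word, they agree on every $\gamma_i$. So a twin of $x$ moves one of the boundaries.

Let that boundary split the form as $\beta'\beta''$. Either the left forest of $x$ has its yield in $L(\beta')\Sigma^+$, or its right forest has its yield in $\Sigma^+L(\beta'')$. The first event has probability at most
$$k\,w(L(\beta'))\,w(\Sigma^+)/F(\beta')\le2kz|\Sigma|,$$
and the same bound holds for the second. Summing over the boundaries proves the lemma. □

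Put
$$q_0=\frac1{2k},\qquad\kappa=\frac{q_0^6}{4},\qquad\delta=\frac{\eta\kappa q_0}{4k}.$$
By the choice of $z$, the probability in Lemma 3 is at most $\kappa/4$.

**Definition 6.** A cap $J$ is *close* to a language $L$ if $w(L(J)\triangle L)\le\delta\,w(L)$.

**Lemma 4.** *For every nonempty $L\subseteq L(S)$, only $O(1)$ caps are close to $L$. The constant is independent of $t$ and $L$.*

**Proof.** Let $\mathcal A$ be the set of trees with yield in $L$. By (1), the close caps satisfy the hypotheses of Lemma 2 with $q=q_0$. It therefore suffices to fix a close cap $J_0$ and count the close caps $J$ with $\rho(J\triangle J_0)\ge\kappa$. Below, $J$ ranges over these caps.

Put $H=J\cap J_0$ and $M=J\cup J_0$. By (2), $w([M])\ge\kappa\,w([H])\ge\kappa q_0\,w(\mathcal A)$. So (3) gives
$$w(M^p)\ge4k\delta\,w(\mathcal A)\qquad(p\in M).\tag{5}$$

*Claim 1.* $H$ takes only $O(1)$ values.

*Proof.* Let $p\in J_0\setminus J$. Then $M^p\subseteq J_0^p$, and $M^p\subseteq[J]$ by (4). Since $J$ is close, $w([J]\setminus\mathcal A)\le k\delta\,w(\mathcal A)$. Hence $w(J_0^p\cap\mathcal A)\ge3k\delta\,w(\mathcal A)$ by (5). The sets $J_0^p$ are disjoint and do not depend on $J$. So all the sets $J_0\setminus J$ lie in one set of at most $1/(3k\delta)$ nodes.

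*Claim 2.* For fixed $H$, only $O(1)$ leaves of $H$ belong to some $J$ with $J\cap J_0=H$.

*Proof.* Let $p$ be such a leaf, with $p\in J$, and suppose that it is not special. Since $p\notin J_0$, we have $M^p\subseteq[J_0]\cap H^p$.

Both $J$ and $J_0$ are close, so the trees of $[J_0]$ with yield outside $L(J)$ weigh at most $2k\delta\,w(\mathcal A)$. By (5), this is at most half the weight of $M^p$. Every other tree of $M^p$ shares its yield with a tree of $[J]\subseteq[H]$. The two trees differ at $p$, so they are twins. Moreover, (3) gives
$$w(M^p)\ge(1-\rho_p)\,\kappa\,w([H])=\kappa\,w(H^p).$$

Draw a tree from $[H]$, and let $\mathcal B$ be the event that it has a twin. We have shown that $\Pr(\mathcal B\mid H^p)\ge\kappa/2$, whereas $\Pr(\mathcal B)\le\kappa/4$. Since $\Pr(H^p)\ge\eta$, the indicators of $\mathcal B$ and $H^p$ have covariance at least $\eta\kappa/4$.

The events $H^p$ for different leaves are independent. By Bessel's inequality, the squares of these covariances sum to at most one. So there are at most $16/(\eta\kappa)^2$ such nonspecial leaves, in addition to at most $k$ special ones.

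Finally, $J\setminus H$ has at most $\ln(1/\kappa)/\eta$ nodes. As $J$ is closed under ancestors, each of them lies within that distance of a leaf from Claim 2. The degrees in $t$ are bounded, so there are $O(1)$ choices of $J$ for each $H$. □

The last lemma says that a set of trees which is nearly closed under generalization is nearly of the form $[J]$. It is an analogue for weighted trees of the tests for conjunctions in [PRS02] and, with relative error, in [CPPS25].

**Lemma 5.** *Let $0<\varepsilon\le\eta/16$, let $I$ be a cap, and let $D\subseteq[I]$ be nonempty. Suppose that $[t\wedge x\wedge y]\subseteq D$ with probability at least $1-\varepsilon$ when $x,y$ are drawn independently from $D$. Then some cap $J\supseteq I$ satisfies*
$$w([J]\triangle D)\le(18\varepsilon/\eta)\,w(D).$$

**Proof.** Put $\theta=\eta/4$. Let $J$ consist of the nonterminal nodes $p$ of $t$ with $\Pr(p\notin t\wedge x)<\theta$, for $x$ drawn from $D$. This is a cap containing $I$. Say that a pair $x,y$ *fails* if $[t\wedge x\wedge y]\not\subseteq D$.

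We first bound $w(D\setminus[J])$. Fix $y\in D\setminus[J]$ and $p\in J\setminus(t\wedge y)$, and draw $x$ from $D$. If $p\in t\wedge x$, form $x'$ by redrawing the subtree at $p$ from those whose first production differs from that of $t$. Then $x'\in[t\wedge x\wedge y]$.

A given tree $x'$ can arise only if $p\notin t\wedge x'$. Summing over the discarded subtree shows that it arises with probability at most
$$\frac{\rho_p}{1-\rho_p}\cdot\frac{w(x')}{w(D)}\le\frac{w(x')}{\eta\,w(D)}.$$
Since $p\in J$, the probability that $x'$ is formed and lies in $D$ is at most $\theta/\eta=1/4$. The probability that it is not formed is less than $\theta\le1/4$. So for this $y$ the pair fails with probability at least $1/2$. Hence $w(D\setminus[J])\le2\varepsilon\,w(D)$.

Next we bound $w([J]\setminus D)$. Draw $x$ from $[J]$ and, independently, $y$ from $D$. Let $R$ be the set of nonterminal leaves of $J$ outside $t\wedge y$. Each nonterminal leaf lies in $R$ with probability at least $\theta$. Form $x'$ from $x$ by redrawing the subtrees at $R$, now without restriction. Again $x'\in[t\wedge x\wedge y]$.

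Let $f$ be the indicator of $D$ on the product space $[J]$, and let $\mu>0$ be its mean. We use the orthogonal decomposition $f=\sum_Uf_U$ over sets $U$ of nonterminal leaves [ES81]. Here $f_\emptyset=\mu$, and averaging over the coordinates in $R$ keeps $f_U$ if $U\cap R=\emptyset$ and annihilates it otherwise. Thus
$$\mathbf E[f(x)f(x')]=\sum_U\Pr(U\cap R=\emptyset)\,\mathbf E[f_U^2]\le\mu^2+(1-\theta)\mu(1-\mu).$$
It follows that $\Pr(x'\notin D\mid x\in D)\ge\theta(1-\mu)$.

Under this condition, $x$ is drawn from $D\cap[J]$, which carries at least half the weight of $D$. Therefore $\varepsilon\ge\theta(1-\mu)/2$, and $1-\mu\le8\varepsilon/\eta\le1/2$. Hence
$$w([J]\setminus D)=\frac{1-\mu}{\mu}\,w([J]\cap D)\le\frac{16\varepsilon}{\eta}\,w(D).$$
Adding the two bounds proves the lemma. □

## 6. Negative Examples

We now show that negative examples remove $k$ from the exponent.

**Theorem 2.** *Let $G$ be finitely ambiguous. Every nonempty language $L\subseteq L(S)$ has a sample of size $O(\|L\|)$ with which no concept different from $L$ is consistent. In particular,*
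$$\mathrm{TD}(L(\alpha))=O(|\alpha|+1)$$
*for every sentential form $\alpha$.*

**Remark 2.** The order is optimal for the unambiguous grammar $S\to XS\mid\lambda$, $X\to0\mid1$. Each of the $n$ concepts $L(0^{i-1}X0^{n-i})$ differs from $\{0^n\}$ in one word, and these words are distinct.

**Proof of Theorem 2.** Give a shortest word $v\in L$ as a positive example. An example *refutes* a cap $I$ if it is inconsistent with $L(I)$, and a cap *survives* while it is not refuted. The word $v$ has at most $k$ trees. By Lemma 1, it suffices to treat one such tree $t$, with $N$ nonterminal nodes, and to refute all its caps with $L(I)\ne L$ by $O(N)$ examples. Let $\mathcal A$ be the set of trees with yield in $L$.

*Claim 1.* After $O(N)$ positive examples, every survivor $I$ satisfies $w(L\setminus L(I))\le\delta\,w(L)/2$.

*Proof.* A word drawn from $L$ refutes a cap violating this inequality with probability greater than $\delta/2$. There are at most $2^N$ caps. So $m$ independent draws refute all such caps with positive probability once $2^N(1-\delta/2)^m<1$.

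*Claim 2.* After $O(N)$ further negative examples, every survivor is contained in a cap close to $L$.

*Proof.* In one trial we draw $x,y$ independently from $\mathcal A$. If $[t\wedge x\wedge y]\setminus\mathcal A$ is nonempty, we give the yield of one of its trees as a negative example.

Put $\varepsilon=\delta\eta/(36k)$. Let $I$ be a survivor from Claim 1, and let $D=[I]\cap\mathcal A$. By (1), $w(D)\ge q_0\,w(\mathcal A)$.

Suppose that $D$ violates the hypothesis of Lemma 5. Then with probability at least $q_0^2\varepsilon$, both $x,y$ lie in $D$ and $[t\wedge x\wedge y]\not\subseteq D$. In that case $[t\wedge x\wedge y]\subseteq[I]$, so the trial gives an example, and the example refutes $I$. By the same union bound, some outcome of $O(N)$ trials refutes all these caps.

For any remaining $I$, Lemma 5 gives a cap $J\supseteq I$ with
$$w([J]\triangle D)\le(18\varepsilon/\eta)\,k\,w(L)=\delta\,w(L)/2.$$
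The yields of $D$ form $L(I)\cap L$, so the same bound holds for $w(L(J)\triangle(L(I)\cap L))$. Together with Claim 1, this shows that $J$ is close to $L$.

*Claim 3.* After $O(N)$ further negative examples, only $O(1)$ caps survive.

*Proof.* For each close cap $J$ and each $p\in J$ with $J^p\not\subseteq\mathcal A$, give the yield of a tree of $J^p\setminus\mathcal A$. By Lemma 4, these are $O(N)$ examples.

Let $I$ survive, and let $J\supseteq I$ be close. By (4), every $p\in J\setminus I$ has $J^p\subseteq[I]$, and hence $J^p\subseteq\mathcal A$. The sets $J^p$ are disjoint, and by (3) each weighs at least $\eta q_0\,w(\mathcal A)$. So at most $1/(\eta q_0)$ nodes $p\in J$ have $J^p\subseteq\mathcal A$. Thus each of the $O(1)$ close caps contains only $O(1)$ survivors.

For each survivor with $L(I)\ne L$, add one word of $L(I)\triangle L$. This completes the sample. □

In Theorem 2, $L$ need not be a concept. This lets us apply the halving argument of [Heg95].

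**Corollary 1.** *For a finitely ambiguous grammar, a concept known to contain $v$ can be identified with $O((|v|+1)^2)$ membership queries.*

**Proof.** By Lemma 1, there are initially $2^{O(|v|+1)}$ candidates. Let $L$ consist of the words lying in more than half of the current candidates. Then $v\in L$. Query the $O(|v|+1)$ words of the sample that Theorem 2 gives for $L$. If all answers agree with $L$, the target is $L$. Otherwise at least half of the candidates are eliminated, and we repeat. □

## 7. A Short Manual

The manual of Theorem 1 must serve every cautious learner. A much shorter one serves $Q_z$.

**Theorem 3.** *Let $G$ be finitely ambiguous, and fix $z$ as in Section 5. Every concept $L$ has a manual for $Q_z$ consisting of $O(\log\|L\|)$ positive examples.*

**Proof.** Define $v$, $t$, $N$ and $\mathcal A$ as in the proof of Theorem 2. Call a cap $I$ of $t$ a *rival* if $L(I)\ne L$ and $w(L(I))\le w(L)$. It suffices to refute all rivals with $O(\log(N+1))$ positive examples.

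For a rival, put $s(I)=w(L\cap L(I))/w(L)$. Then $0<s(I)<1$, since $v\in L(I)$ and a proper superset of $L$ is heavier than $L$. Let $r=1-\delta/2$.

If $s(I)\ge r$, then
$$w(L(I)\setminus L)\le w(L\setminus L(I))\le\delta\,w(L)/2,$$
so $I$ is close to $L$. By Lemma 4 there are $O(1)$ such rivals, and one positive example refutes each.

For $j\ge1$, the rivals with $r^{j+1}\le s(I)<r^j$ satisfy the hypotheses of Lemma 2 with $q=r^{j+1}/k$, by (1). Their number is therefore at most $(N+1)^{Cj}$ for a constant $C$. After $m$ independent draws from $L$, the expected number of surviving rivals with $s(I)<r$ is at most
$$\sum_{j\ge1}\bigl((N+1)^Cr^m\bigr)^j.$$
This is less than one for some $m=O(\log(N+1))$. □

Finite ambiguity cannot be dropped from any of the three theorems.

**Proposition 1.** *There is a grammar with sentential forms $\alpha_n$ of length $n+1$ such that, for every cautious learner, every manual for $L(\alpha_n)$ has at least $2^n$ examples. Also $\mathrm{TD}(L(\alpha_n))\ge2^n$ and $\mathrm{CS}(L(\alpha_n))\ge2^n$.*

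**Proof.** Take the productions
$$
\begin{aligned}
&S\to X_0S\mid X_1S\mid Y\mid Z,\qquad X_0\to BB\mid1BB,\qquad X_1\to BB\mid0BB,\\
&Y\to\lambda\mid BBZ,\qquad Z\to\lambda\mid BZ,\qquad B\to0\mid1.
\end{aligned}
$$
The form $\alpha_n=X_0^nZ$ derives exactly the binary words of length at least $2n$. For $b\in\{0,1\}^n$, the form $X_{b_1}\cdots X_{b_n}Y$ derives the same words, except those of length $2n+1$ whose letters at positions $1,3,\dots,2n-1$ spell $b$.

These $2^n$ exceptional sets are nonempty and disjoint. A sample for $L(\alpha_n)$ that misses one of them is consistent with a concept properly contained in $L(\alpha_n)$. □

## 8. Conclusion

The two-example manual depends on unambiguity. At ambiguity $k\ge2$, a positive manual for all cautious learners has worst-case size $\Theta(n^k)$. Negative examples reduce this to $\Theta(n)$, and a preference for light languages reduces it to $O(\log n)$. We do not know whether the last bound can be replaced by a constant depending on the grammar.
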